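\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Risk Measures and Finite Kusuoka Sets:\\ Sharp Limits of Spectral Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every law invariant coherent risk measure is a supremum of spectral risk measures. Fröhlich and Williamson showed that one spectral risk measure suffices up to a constant factor when the fundamental function has finite slope $L$ at the origin. We determine how far this result can be improved. With one spectral risk measure, the best factor in terms of $L$ is exactly $1+W((L-1)/e)$, where $W$ is Lambert's function. With the maximum of $N$ of them, the worst-case factor decreases to $2\sqrt L/(1+\sqrt L)$ as $N\to\infty$, although each individual risk measure can be approximated arbitrarily well. Coming within $\varepsilon$ of this barrier takes $(L/\varepsilon)^{\Theta(1)}$ spectral risk measures. For a fixed factor $K\ge2$ and large $L$, the number required lies between $L^{c/K^2}$ and $L^{C\log K/K^2}$. The proofs also give dimension-free approximations of symmetric norms by ordered norms, with the optimal factor $2$.
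\end{abstract}

\section{Introduction}

A learning problem requires a rule for aggregating losses. Coherent risk measures \citep{artzner} provide rules which express risk aversion, robustness or fairness. Among them, the spectral risk measures \citep{acerbi} are the easiest to evaluate and to interpret, since each is a weighted average of quantiles. By the theorem of \citet{kusuoka}, any law invariant coherent risk measure is the worst case over a set of such weightings, called a \emph{Kusuoka set}. This set is usually infinite, and we ask how much is lost by keeping only $N$ weightings.

Our starting point is the work of \citet{fw}. They stratify risk measures by the \emph{fundamental function} $\phi$, which records the risk of a unit loss incurred with probability $t$. If $\phi'(0)<\infty$, they prove (in their Section~4.9) that every risk measure $R$ in the stratum is comparable to the spectral one, $\Lambda_\phi$. On nonnegative losses,
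\begin{equation}\label{eq:fw}
\Lambda_\phi/K\le R\le \Lambda_\phi,\qquad K=1/\phi\big(1/\phi'(0)\big).
\end{equation}
Under the constraint $\phi'(0)\le L$, this $K$ can be arbitrarily close to $L$, and they note that it need not be optimal. One can try to improve \eqref{eq:fw} by lowering the constant or by admitting more spectral risk measures. We find the exact limit of both approaches.

\subsection{One Spectrum or Many}

Kusuoka sets have been studied with regard to minimality \citep{ps} and the comparison of norms \citep{pichler}. \citet{nr} prove a denseness result for finite Kusuoka representations on finite probability spaces.

The closest quantitative results concern symmetric norms on $\mR^n$, where \emph{ordered norms} play the role of spectral risk measures. \citet{cs} use a net of $n^{O(1/\varepsilon)}$ ordered norms to reach the factor $1+\varepsilon$; see also \citet{gms}. \citet[Lemma~2.5]{prs} reach the factor $2(\log\rho+1)$ with one ordered norm, where $\rho=\|(1,\dots,1)\|/\|e_1\|$, and they show near-optimality. The first bound grows with the dimension and so gives nothing on an atomless space. The second is dimension-free, but its factor is unbounded. We are not aware of earlier work which identifies what can be achieved by a dimension-free number of pieces.

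\subsection{Contributions}

Let $\kappa_N(L)$ be the best factor that $N$ spectral risk measures can guarantee for all risk measures with $\phi'(0)\le L$ (Definition~\ref{def:kappa}). After a reduction to a finite model (Section~\ref{sec:setup}), we prove
\[
\kappa_1(L)=1+W\Big(\frac{L-1}{e}\Big),\qquad
\lim_{N\to\infty}\kappa_N(L)=K_L:=\frac{2\sqrt L}{1+\sqrt L}
\]
in Sections~\ref{sec:one} and~\ref{sec:many}. The second identity is our main result. It says that below $K_L$ no bound on $N$ exists in terms of $L$. Above $K_L$, we show that polynomially many pieces are necessary and sufficient. In particular, the factor $2$ is always attainable with $L^{O(1)}$ pieces. In Section~\ref{sec:coarse} we determine the exponent of $L$ for every larger factor $K$, up to a factor $O(\log K)$, and transfer the results to symmetric norms.

Throughout, $L>1$, $[m]=\{1,\dots,m\}$, logarithms are natural unless indicated, and $c,C>0$ are universal constants whose values may change.

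\section{Coherent Risk Measures and Kusuoka Sets}\label{sec:setup}

\subsection{Kusuoka Representations}

We work with nonnegative random variables on $[0,1]$ with Lebesgue measure. Write $\mu_X(x)=P(X>x)$, and let $X^*$ be the decreasing rearrangement of $X$. For nondecreasing $Z:[0,1]\to[0,\infty)$ with $Z(0)=0$, put
\[
\Lambda_Z(X)=\int_0^\infty Z(\mu_X(x))\,dx .
\]
Let $\Phi$ be the set of such $Z$ which are concave and satisfy $Z(1)=1$. If $Z\in\Phi$ is continuous, then $\Lambda_Z(X)=\int_0^1X^*Z'$ is a \emph{spectral risk measure}. By Kusuoka's theorem, the law invariant coherent risk measures with the Fatou property are the functionals $R=\sup_{Z\in\cZ}\Lambda_Z$ with $\emptyset\ne\cZ\subseteq\Phi$ \citep[Section~4.7]{fw}. We take this as our definition of a \emph{risk measure}.

The fundamental function is $\phi(t)=R(\chi_{[0,t]})=\sup_{Z\in\cZ}Z(t)$. Let $\cC_L$ be the class of risk measures with $\phi'(0)=\sup_t\phi(t)/t\le L$, or equivalently $R\le L\,\E$. For $R\in\cC_L$, the maximal Kusuoka set
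\[
\cZ_R=\{Z\in\Phi:\Lambda_Z\le R\}
\]
is convex, and its members satisfy $t\le Z(t)\le Lt$. It is compact under pointwise convergence, because $\Lambda_Z\le R$ need only be checked on simple random variables.

\begin{definition}\label{def:kappa}
Let $\kappa_N(R)$ be the infimum of those $K$ for which $S\le R\le KS$, where $S$ is some maximum of $N$ nonnegative multiples of spectral risk measures. Set
\[
\kappa_N(L)=\sup_{R\in\cC_L}\kappa_N(R),\qquad N(L,K)=\inf\{N:\kappa_N(L)\le K\}.
\]
\end{definition}

Multiples are allowed so that \eqref{eq:fw} is covered. The upper bounds in Sections~\ref{sec:many} and~\ref{sec:coarse} use members of $\cZ_R$ without scaling, so there $S$ is itself coherent. \citet{fw} assume that $\phi$ is concave. Our upper bounds do not need this assumption and the examples behind our lower bounds satisfy it, so the results hold under either convention.

\begin{remark}
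Some restriction such as $L<\infty$ is needed. Averaging the pieces gives $\kappa_1(R)\le N\kappa_N(R)$. If $\phi(0+)=0$ and $\phi'(0)=\infty$, the stratum of $\phi$ contains a risk measure which is not equivalent to $\Lambda_\phi$ \citep[Section~4.9]{fw}. For it, $\kappa_N(R)=\infty$ for all $N$.
\end{remark}

\subsection{A Finite Model}

Fix $1\ge t_1>\dots>t_m>0$. For $\nu\in\mR_+^m$ let $X_\nu=\sum_z\nu(z)\chi_{[0,t_z]}/t_z$. Then $\E X_\nu=\sum_z\nu(z)$ and
\begin{equation}\label{eq:model}
\Lambda_Z(X_\nu)=\ip{f_Z}{\nu},\qquad\text{where } f_Z(z)=Z(t_z)/t_z .
\end{equation}
If $R\in\cC_L$ and $Z\in\cZ_R$, then $f_Z$ is nondecreasing with values in $[1,L]$. The next two lemmas show that this is the only structure which matters. A \emph{test} is a pair $(f,\nu)$ consisting of a nondecreasing function and a probability vector on $[m]$. Tests in one family share the same $m$.

\begin{lemma}\label{lem:up}
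Suppose that for every finite family of tests with values in $[1,L]$ there are convex combinations $g_1,\dots,g_N$ of its functions such that $\ip f\nu\le K\max_i\ip{g_i}\nu$ for each test $(f,\nu)$ in the family. Then for every $R\in\cC_L$ there are $Z_1,\dots,Z_N\in\cZ_R$ with $R\le K\max_i\Lambda_{Z_i}$.
\end{lemma}

\begin{lemma}\label{lem:low}
Let $\cF$ be a finite nonempty set of nondecreasing functions $[m]\to[1,L]$, and let $V(\nu)=\max_{f\in\cF}\ip f\nu$ on $\mR_+^m$.
\begin{enumerate}
\item[(a)] For each $K>\kappa_N(L)$ there are linear $\ell_1,\dots,\ell_N$ with $\max_i\ell_i\le V\le K\max_i\ell_i$ on $\mR_+^m$.
\item[(b)] Let $\nu_1,\dots,\nu_M\in\mR_+^m$ and $b_1,\dots,b_M\ge0$. If $\sum_j(\ip f{\nu_j}-b_j)^+\le B$ for all $f\in\cF$, then some $j$ satisfies $V(\nu_j)\le\kappa_N(L)\,(b_j+NB/M)$.
\end{enumerate}
\end{lemma}

The proofs are in Appendix~\ref{app:model}. We also use a direct consequence of von Neumann's minimax theorem. For a square matrix $A$, with $\pi$ ranging over probability vectors,
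\begin{equation}\label{eq:minimax}
\pi^\top A\pi\ge\beta\ \text{ for all }\pi
\quad\Longrightarrow\quad
\pi^\top A\ge\beta\ \text{ coordinatewise, for some }\pi .
\end{equation}

\section{Approximation by One Spectral Risk Measure}\label{sec:one}

Let $W$ be the inverse of $w\mapsto we^w$ on $[0,\infty)$. The optimal constant in terms of $L$ grows like $\log L$.

\begin{theorem}\label{thm:one}
$\kappa_1(L)=1+W((L-1)/e)$.
\end{theorem}

\begin{proof}
For $0\le v\le L-1$ set
\[
G(v)=1+\int_0^{L-1}\min\{1,v/y\}\,dy=1+v+v\log\frac{L-1}{v}.
\]
Differentiation shows that $G(v)/(1+v)$ is largest when $\log((L-1)/v)=1+v$, that is, at $v_0=W((L-1)/e)$. The maximum is $1+v_0$.

\emph{Upper bound.} Let $R\in\cC_L$. By law invariance, homogeneity and monotone convergence, it suffices to treat $X=X_\nu$ with $\nu$ a probability vector. Put $v=R(X)-1$. For each $z$, some $Z\in\cZ_R$ has $f_Z(z)=f_\phi(z)$. Since $f_Z$ is nondecreasing and at least $1$, we get $(f_\phi(z)-1)\,\nu\{z,\dots,m\}\le v$. Hence $\nu\{f_\phi-1\ge y\}\le\min\{1,v/y\}$, and
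\[
\Lambda_\phi(X)\le G(v)\le(1+v_0)R(X).
\]
If $\phi$ is concave, we are done, as $R\le\Lambda_\phi$.

Otherwise let $\hat\phi$ be the least concave majorant of the continuous function $\phi$. It is affine on each component of $\{\hat\phi>\phi\}$. Averaging $X$ over each component gives a simple nonincreasing $X'$ whose jumps lie in $\{\hat\phi=\phi\}$. We have $\int_0^tX'\le\int_0^tX$ for all $t$, so $R(X')\le R(X)$ by Hardy's lemma. Therefore
\[
R(X)\le\Lambda_{\hat\phi}(X)=\Lambda_{\hat\phi}(X')=\Lambda_\phi(X')\le(1+v_0)R(X).
\]

\emph{Lower bound.} Let $y_i=(L-1)i/m$ and $\cF=\{1+y_i\chi_{\{i,\dots,m\}}:i\in[m]\}$. For large $m$, define a probability vector by $\nu\{i,\dots,m\}=\min\{1,v_0/y_i\}$. Then $V(\nu)\le1+v_0$. Suppose that $\ell\le V\le K\ell$ with $\ell$ linear. At the unit vectors, $K\ell(e_i)\ge1+y_i$. Thus
\[
K(1+v_0)\ge K\ell(\nu)\ge\sum_i(1+y_i)\nu(i)=1+\frac{L-1}m\sum_i\min\{1,v_0/y_i\}.
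\]
The right side tends to $G(v_0)=(1+v_0)^2$ as $m\to\infty$. Now apply Lemma~\ref{lem:low}(a).
\end{proof}

The same constant is known in online algorithms as the optimal competitive ratio for one-way trading \citep{elyaniv}.

\section{Approximation by Many Spectral Risk Measures}\label{sec:many}

For a fixed risk measure, finite Kusuoka sets achieve any desired accuracy.

\begin{proposition}\label{prop:dickson}
If $R\in\cC_L$, then $\kappa_N(R)\to1$ as $N\to\infty$.
\end{proposition}

The proof is in Appendix~\ref{app:dickson}. It gives no bound on $N$, and our main theorem shows that below $K_L$ no bound in terms of $L$ is possible.

\begin{theorem}\label{thm:main}
Let $K_L=2\sqrt L/(1+\sqrt L)$.
\begin{enumerate}
\item[(a)] For every $N$, $\displaystyle\ \kappa_N(L)\ge K_L+\frac{1-L^{-1/2}}{576\,N^2}$.
\item[(b)] For $0<\varepsilon\le1/2$, $\ N(L,K_L+\varepsilon)\le(L/\varepsilon)^C$.
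\end{enumerate}
In particular, $N(L,K)$ is finite if and only if $K>K_L$.
\end{theorem}

Both parts involve the function $\psi(y)=2y-y^2$. With $s=1/(1+\sqrt L)$, comparing coefficients gives
\begin{equation}\label{eq:tangent}
1+(L-1)\psi(y)=K_L\big(1+(L-1)y\big)-(L-1)(y-s)^2 .
\end{equation}

\subsection{The Barrier}

We use functions with two jumps, placed at the ends of nested intervals. A function whose first jump comes earlier has its second jump later, so no function can stand in for another.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Set $r=s/(12N)$ and $\gamma=r/(2N)$, and take an integer $M\ge12N/\gamma$. For $j\in[M]$ let $w_j=s-rj/M$, and define on $[2M]$
\[
f_j(z)=\begin{cases}0&z\le M-j,\\ w_j+\gamma&M-j<z<M+j,\\ 1&z\ge M+j,\end{cases}
\qquad \nu_j=(1-w_j)e_{M+1-j}+w_je_{M+j}.
\]
Then
\[
\ip{f_i}{\nu_j}=\begin{cases}w_j&i<j,\\ \psi(w_j)+(1-w_j)\gamma&i=j,\\ w_j+\gamma-r(i-j)/M&i>j.\end{cases}
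\]
Consequently, for every $i$,
\[
\sum_j(\ip{f_i}{\nu_j}-w_j)^+\le1+\int_0^\infty(\gamma-rx/M)^+dx=1+\frac{M\gamma}{4N}\le\frac{M\gamma}{3N}.
\]
Apply Lemma~\ref{lem:low}(b) to the functions $1+(L-1)f_i$, with $b_j=1+(L-1)w_j$. For some $j$, writing $y=w_j+\gamma/3$, we obtain
\[
1+(L-1)\ip{f_j}{\nu_j}\le\kappa_N(L)\big(1+(L-1)y\big).
\]
By concavity, $\psi(y)\le\psi(w_j)+2(1-w_j)\gamma/3$. Since $w_j<1/2$, this gives $\ip{f_j}{\nu_j}\ge\psi(y)+\gamma/6$. Also $|y-s|\le r$, so \eqref{eq:tangent} yields
\[
\kappa_N(L)\ge K_L+\frac{(L-1)(\gamma/6-r^2)}{1+(L-1)y}.
\]
Here $\gamma/6-r^2=s(1-s)/(144N^2)\ge s/(288N^2)$ and $(L-1)s=\sqrt L-1$. As $y\le2s$, the denominator is at most $2\sqrt L$. The claim follows.
\end{proof}

\subsection{Staircases}

Part (b) rests on a selection theorem for monotone functions. Its bound depends neither on $m$ nor on the number of tests.

\begin{theorem}\label{thm:select}
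Let $0<\varepsilon\le1/2$. From any finite family of tests with values in $[0,1]$ one can select at most $\varepsilon^{-C}$ functions $g_i$ such that every test $(f,\nu)$ in the family satisfies
\[
\ip f\nu\le\psi\big(\max_i\ip{g_i}\nu\big)+\varepsilon .
\]
\end{theorem}

The plan is to sort the tests into types, so that of any two tests of one type, one has a function which serves the other. Each type then carries a tournament, and we select a dominating set. This use of tournaments follows the approach of \citet{alon} to the box cover theorem of \citet{bl}; see also \citet{pg}. The main difficulty is the number of types, since a uniform grid would give exponentially many in $1/\varepsilon$. We therefore prove the comparison of two tests with a surplus term, and use the surplus to pay for much coarser rounding.

A \emph{staircase} with $k\ge0$ corners is a set
\[
P=\bigcup_{i=1}^k(0,u_i]\times(0,w_i],\qquad 0=u_0<u_1<\dots<u_k\le1,\quad 1\ge w_1>\dots>w_k>0 .
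\]
Write $|P|$ for its area and $P^\top$ for its reflection in the diagonal. Its height function $\tau_P$ equals $w_i$ on $(u_{i-1},u_i]$ and $0$ beyond $u_k$. For a nonincreasing sequence $Y=(y_p)_{p\ge1}$ in $[0,1]$ which is eventually zero, let
\[
c_Y(y)=\min_p\big\{|y-y_p|+(1-y_p)y_{p+2}\big\}.
\]
Define
\[
\Delta(P)=\inf_Y\int_0^1c_Y(\tau_P(u))\,du,\qquad \Delta^*(P)=\max\{\Delta(P),\Delta(P^\top)\}.
\]
We call $\Delta^*(P)$ the \emph{surplus} of $P$. Each $c_Y$ is $1$-Lipschitz and vanishes at $0$. In particular, for staircases $P\subseteq D$,
\begin{equation}\label{eq:lip}
\Delta(D)\le\Delta(P)+|D\setminus P| .
\end{equation}
Finally, for nondecreasing $x,x'\in\mathbb Z^k$ put
\[
P(x',x)=\bigcup\big\{(0,u_i]\times(0,w_j]:x_i'\le x_j\big\},
\]
and write $x'\to x$ if $\psi(|P(x',x)|)\ge|P|+\Delta^*(P)$.

\begin{lemma}\label{lem:pair}
For all nondecreasing $x,x'\in\mathbb Z^k$, equal or not, $x'\to x$ or $x\to x'$.
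\end{lemma}

\begin{lemma}\label{lem:dom}
Let $k\ge1$, and let $\mathcal X$ be a set of nondecreasing vectors in $[m]^k$. There is a subset of at most $\lceil4k\log(4k^2+1)\rceil$ vectors which, for every $x\in\mathcal X$, contains some $x'\to x$.
\end{lemma}

\begin{lemma}\label{lem:dict}
Let $J\ge1$ be an integer and $n=60J$. There is a list of at most $4^{3n+1}$ staircases, each with at most $n+1$ corners, such that every staircase $D$ contains a listed $P$ with
\[
|D|\le|P|+\Delta^*(P)+8\cdot2^{-J}.
\]
\end{lemma}

The proofs are in Appendices~\ref{app:pair}--\ref{app:dict}.

\begin{proof}[Proof of Theorem~\ref{thm:select}]
Let $D(f,\nu)$ be the staircase with height function $u\mapsto\nu\{f\ge u\}$. Its area is $\ip f\nu$. Take $J=\lceil\log_2(8/\varepsilon)\rceil$, and assign to each test a \emph{type} $P\subseteq D(f,\nu)$ by Lemma~\ref{lem:dict}. Tests of empty type have $\ip f\nu\le\varepsilon$, so any function serves them.

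Fix a nonempty type $P$. To a test $(f,\nu)$ of this type, associate the nondecreasing vector $x_i=\min\{z:f(z)\ge u_i\}$. Since $P\subseteq D(f,\nu)$, it is well defined and $\nu\{x_j,\dots,m\}\ge w_j$. Let $(f',\nu')$ be another test of type $P$, with vector $x'$. If $x_i'\le x_j$, then $\nu\{f'\ge u_i\}\ge w_j$. Hence $P(x',x)\subseteq D(f',\nu)$, and $x'\to x$ implies
\[
\psi(\ip{f'}\nu)\ge|P|+\Delta^*(P)\ge\ip f\nu-\varepsilon .
\]
By Lemma~\ref{lem:dom}, $O(n\log n)$ functions serve all tests of type $P$. The total over all types is $O(4^{3n}n\log n)$, which is at most $\varepsilon^{-C}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Given tests with values in $[1,L]$, apply Theorem~\ref{thm:select} to the functions $(f-1)/(L-1)$, with accuracy $\varepsilon/L$. Let $g_i$ be the selected functions on the original scale. For a test $(f,\nu)$, write $\max_i\ip{g_i}\nu=1+(L-1)y$. By \eqref{eq:tangent},
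\[
\ip f\nu\le1+(L-1)\psi(y)+\varepsilon\le(K_L+\varepsilon)\big(1+(L-1)y\big).
\]
Lemma~\ref{lem:up} completes the proof.
\end{proof}

\section{Trading Accuracy for Size}\label{sec:coarse}

\subsection{Larger Approximation Factors}

The number of spectral risk measures needed falls quickly as the permitted factor grows.

\begin{theorem}\label{thm:coarse}
Let $k=\lfloor\log_2L\rfloor+1$.
\begin{enumerate}
\item[(a)] If $d\in[k]$ and $N=\binom{k+d}{d}$, then $\kappa_N(L)\le16\sqrt{k/d}$.
\item[(b)] For every $K\ge1$, $\ N(L,K)\ge L^{1/(470K^2)}/(5K)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:coarse}. Taking $d=1$, we see that $O(\log L)$ pieces reduce the factor from order $\log L$ to $O(\sqrt{\log L})$. Part (a) resembles the polytope approximations of \citet{barvinok} in dimension $k$. Here the Kusuoka set may be infinite-dimensional, and $\log L$ takes the place of the dimension.

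\begin{corollary}\label{cor:size}
There is a universal $\varepsilon_0>0$ such that, for $L\ge2$,
\begin{align*}
(L/\varepsilon)^c&\le N(L,K_L+\varepsilon)\le(L/\varepsilon)^C&&\text{if }0<\varepsilon\le\varepsilon_0,\\
L^{c/K^2}/(5K)&\le N(L,K)\le L^{C\log K/K^2}&&\text{if }2\le K\le16\sqrt{\log_2L}.
\end{align*}
\end{corollary}

\begin{proof}
The number $N(L,K_L+\varepsilon)$ is at least $c\varepsilon^{-1/2}$ by Theorem~\ref{thm:main}(a). It is at least $L^c/15$ by Theorem~\ref{thm:coarse}(b) with $K=3$. Multiplying these bounds gives the lower bound in the first line for small $\varepsilon$.

It remains to prove the upper bound in the second line. For $K\le16$, use Theorem~\ref{thm:main}(b) with $\varepsilon=1/L\le2-K_L$. For $K\ge16$, take $d=\lceil256k/K^2\rceil\le512k/K^2$ in Theorem~\ref{thm:coarse}(a). Then $\binom{k+d}d\le(2ek/d)^d\le K^{2d}$.
\end{proof}

\subsection{Implications and Examples}

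\begin{example}
For $L=100$, the constant in \eqref{eq:fw} can be arbitrarily close to $100$. One spectral risk measure in fact always achieves the factor $3.63$. No fixed number of them guarantees the factor $20/11$, while every larger factor is guaranteed by some fixed number.
\end{example}

An ordered norm on $\mR^n$ has the form $x\mapsto\ip w{x^*}$. Here $w$ is nonnegative and nonincreasing, and $x^*$ lists the $|x_i|$ in decreasing order. A symmetric norm is one that is invariant under permutations and sign changes.

\begin{corollary}\label{cor:norms}
Let $L\ge2$, and consider symmetric norms with $\rho=\|(1,\dots,1)\|/\|e_1\|\le L$, in arbitrary dimension. Each is within a factor $2$ of a maximum of at most $L^C$ ordered norms. For $k,d$ as in Theorem~\ref{thm:coarse}, each is within a factor $32\sqrt{k/d}$ of a maximum of $\binom{k+d}d$ ordered norms. The lower bounds of Theorems~\ref{thm:main}(a) and~\ref{thm:coarse}(b) hold for this class as well.
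\end{corollary}

The proof is in Appendix~\ref{app:norms}. Since $K_L\to2$, no universal factor below $2$ is possible with a number of ordered norms bounded in terms of $\rho$ alone.

\section{Conclusion}

Finiteness of $\phi'(0)$ makes all risk measures in a stratum equivalent. We have shown that its value also determines the worst-case limits of spectral approximation. The best guarantee is $1+W((L-1)/e)$ for one spectrum, and it decreases to $2\sqrt L/(1+\sqrt L)$ at a polynomial rate as more are added.

These two constants are exact, but the size bounds leave some room. The exponents $c$ and $C$ in Corollary~\ref{cor:size} are far apart, and a factor $\log K$ separates the exponents in its second line. Our upper bounds are existence statements, and we have not studied the cost of finding the spectra from an oracle for $R$.

\appendix
\section{Proofs}

\subsection{Proofs of Lemmas~\ref{lem:up} and~\ref{lem:low}}\label{app:model}

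\begin{proof}[Proof of Lemma~\ref{lem:up}]
For simple $X$ with $\E X=1$, let
\[
A_X=\big\{(Z_1,\dots,Z_N)\in\cZ_R^N:R(X)\le K\max_i\Lambda_{Z_i}(X)\big\}.
\]
This is a closed subset of a compact space. Any finitely many such $X$ are equal in law to variables $X_\nu$ on a common grid $t_1>\dots>t_m$. For each of them, choose $Z\in\cZ_R$ attaining $R(X)$ and form the test $(f_Z,\nu)$. The hypothesis, \eqref{eq:model} and the convexity of $\cZ_R$ show that the corresponding sets $A_X$ intersect. By compactness, all the $A_X$ have a common point. Homogeneity and monotone convergence extend the inequality to every $X\ge0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:low}]
(a) Let $0<\delta\le1/(2L)$ and $t_z=\delta^{2z}$. With $f(0)=1$, define
\[
Z_f(t)=t+\sum_{i=1}^m\big(f(i)-f(i-1)\big)\min\{t,\delta^{2i-1}(1-t)\}.
\]
This function is concave, fixes $0$ and $1$, and has slopes between $1-L\delta$ and $L$. At $t=t_z$, the $i$th minimum equals $t_z$ if $i\le z$ and is at most $\delta t_z$ otherwise. Hence
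\[
f(z)\le Z_f(t_z)/t_z\le f(z)+L\delta .
\]

We enlarge this Kusuoka set to make the fundamental function concave. Let $\bar f=\max_{f\in\cF}f$ and $\phi=Z_{\bar f}$. Summation by parts gives $Z_f\le\phi$. For each $\theta\in(0,1)$, add the broken line $Z^\theta$ through $(0,0)$, $(\theta,\phi(\theta))$ and $(1,1)$. These are the functions in the translation equivariant Marcinkiewicz construction of \citet{fw}. The resulting risk measure $R\in\cC_L$ has fundamental function $\phi$.

To bound $Z^\theta$, let $a\in[m]$ be least with $\theta\ge\sqrt\delta\,t_a$, and let $a=m$ if there is no such index. For $z<a$ we have $Z^\theta(t_z)\le t_z+L\theta\le(1+L\sqrt\delta)t_z$. For $z\ge a$ we have $Z^\theta(t_z)/t_z\le\phi(\theta)/\theta\le\bar f(a)+L\sqrt\delta$. So $f_{Z^\theta}\le f+L\sqrt\delta$ for any $f\in\cF$ with $f(a)=\bar f(a)$. Altogether,
\[
V(\nu)\le R(X_\nu)\le(1+L\sqrt\delta)V(\nu).
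\]
By \eqref{eq:model}, every $\Lambda_Z(X_\nu)$ is linear in $\nu$. An approximation of $R$ with factor $K'$ thus gives, after scaling, $N$ linear functionals which approximate $V$ with factor $K'(1+L\sqrt\delta)$. Choose $\kappa_N(L)<K'<K$ and $\delta$ small.

(b) Take $\ell_1,\dots,\ell_N$ from (a). Apply $\ell_i\le V$ to the sum of those $\nu_j$ with $\ell_i(\nu_j)>b_j$. This gives $\sum_j(\ell_i(\nu_j)-b_j)^+\le B$. Summing over $i$, we find $j$ with $\max_i\ell_i(\nu_j)\le b_j+NB/M$, so $V(\nu_j)\le K(b_j+NB/M)$. There are finitely many $j$, so we may let $K\downarrow\kappa_N(L)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dickson}}\label{app:dickson}

\begin{proof}
Fix $\lambda>1$ and let $t_j=\lambda^{-j}$ for $j\ge0$. For $Z\in\cZ_R$ and integers $0\le i\le\log_\lambda L$, let $x_i(Z)\in\mathbb N\cup\{\infty\}$ be the first $j$ with $Z(t_j)/t_j\ge\lambda^i$. By the lemma of \citet{dickson}, every subset of $\mathbb N^k$ has finitely many minimal elements in the coordinatewise order. Apply it separately to each pattern of infinite coordinates. We obtain finitely many $\tilde Z\in\cZ_R$ such that each $Z$ has $x(\tilde Z)\le x(Z)$ for one of them. Then $Z(t_j)\le\lambda\tilde Z(t_j)$ for all $j$. For $t\in[t_{j+1},t_j]$, monotonicity and concavity give $Z(t)\le\lambda\tilde Z(t_j)\le\lambda^2\tilde Z(t)$. Thus $\kappa_N(R)\le\lambda^2$ for large $N$.
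\end{proof}

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

\begin{proof}
Let $g$ and $h$ be the height functions of $P(x',x)$ and $P(x,x')$. On the column $(u_{i-1},u_i]$, we have $g\ge w_j$ if $x_i'\le x_j$, and $h\ge w_j$ if $x_i\le x_j'$.

The sequences $l_i=\min\{x_i,x_i'\}$ and $r_i=\max\{x_i,x_i'\}$ are nondecreasing. Set $a_1=1$, and let $a_{p+1}$ be the least $i>a_p$ with $l_i\ge r_{a_p}$, for as long as one exists. Put $y_p=w_{a_p}$ when $a_p$ exists and $y_p=0$ otherwise. Fix a column $i$, and let $a=a_p$ be the last of these indices with $a\le i$. On this column,
\[
\max\{g,h\}\ge y_p\qquad\text{and}\qquad\min\{g,h\}\ge y_{p+2}.
\]
Indeed, if the first inequality fails, then $x_i'>x_a$ and $x_i>x_a'$. This is impossible for $i=a$. For $i>a$ it implies $l_i\ge r_a$ by monotonicity, contrary to the choice of $p$. The second inequality is trivial unless $a_{p+2}$ exists, and then it follows from $r_i\le r_{a_{p+1}}\le l_{a_{p+2}}$.

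Since $y_p\ge w_i$, on this column we obtain
\[
1-(1-g)(1-h)\ge y_p+(1-y_p)y_{p+2}\ge\tau_P+c_Y(\tau_P).
\]
Beyond $u_k$ the rightmost expression vanishes. Both $1-g$ and $1-h$ are nondecreasing, so Chebyshev's integral inequality gives
\[
\psi\Big(\max\Big\{\int g,\int h\Big\}\Big)\ge1-\int(1-g)\int(1-h)\ge1-\int(1-g)(1-h)\ge|P|+\Delta(P).
\]
Finally, put $\tilde x_i=-x_{k+1-i}$, and likewise for $x'$. Then $P(x',x)^\top=P^\top(\tilde x,\tilde x')$. The same argument applied to $P^\top$ therefore bounds the same maximum, with $\Delta(P^\top)$ in place of $\Delta(P)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dom}}\label{app:dom}

\begin{proof}
By Lemma~\ref{lem:pair} and \eqref{eq:minimax}, there is a distribution $\pi$ on $\mathcal X$ with $\pi\{x':x'\to x\}\ge1/2$ for all $x\in\mathcal X$. Let $H(z)=\sum_i\pi\{x':x_i'\le z\}$, which lies in $[0,k]$. For $z\in[m]$, let $\bar z$ be the least element of $[m]$ with $\lfloor4kH(\bar z)\rfloor=\lfloor4kH(z)\rfloor$. Applied coordinatewise, this rounding produces at most $(4k^2+1)^k$ vectors $\bar x$.

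Fix $x\in\mathcal X$ and draw $x'$ from $\pi$. The probability that some $x_i'$ lies in some interval $(\bar x_j,x_j]$ is at most $\sum_j(H(x_j)-H(\bar x_j))\le1/4$. Outside this event, $P(x',\bar x)=P(x',x)$. So $x'\to\bar x$ with probability at least $1/4$.

Take $\lceil4k\log(4k^2+1)\rceil$ independent draws. Since $(3/4)^4<1/e$, a union bound shows that with positive probability each $\bar x$ has a drawn $x'\to\bar x$. This implies $x'\to x$, because $P(x',\bar x)\subseteq P(x',x)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dict}}\label{app:dict}

\begin{proof}
Let $\eta=2^{-J}$. Call a partition of $[0,1]$ a \emph{grid} if it arises from at most $n$ successive halvings of intervals. Grids correspond to binary trees with at most $n$ internal nodes, so there are at most $4^n$ of them. List all staircases whose corners are vertices of a product of two grids. Each product contributes at most $\binom{2n+2}{n+1}\le4^{n+1}$ staircases, which gives the stated count.

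\emph{A grid for each $Y$.} Starting from $[0,1]$, halve an interval of length $\delta>\eta$ whenever it contains a point $y$ with $c_Y(y)<4\delta$. For such a point, some $p$ satisfies
\[
|y-y_p|<4\delta\qquad\text{and}\qquad(1-y_p)y_{p+2}<4\delta .
\]
Suppose that $8\delta\le y_p\le1-8\delta$. If $y_p\le1/2$, then $y_{p+2}<8\delta\le y_p$. If $y_p>1/2$, then $y_{p+2}<1/2<y_p$. As $Y$ is nonincreasing, each of these conclusions holds for at most two indices $p$.

Thus $y$ is at distance less than $12\delta$ from $\{0,1\}$, or less than $4\delta$ from one of four points. At most $2\cdot12+4\cdot9=60$ dyadic intervals of length $\delta$ contain such a point. There are $J$ values of $\delta$, so the procedure yields a grid. Its interval containing any given $y$ has length at most $\max\{\eta,c_Y(y)/4\}$.

\emph{Rounding.} Given $D$, choose $Y$ within $\eta$ of the infimum defining $\Delta(D)$. Round the heights of $D$ down to the associated grid. This gives a staircase $D'\subseteq D$ with $|D\setminus D'|\le\Delta(D)/4+2\eta$. Apply the same operation to $D'^\top$ and reflect back. The result is a listed staircase $P\subseteq D'$. By \eqref{eq:lip}, the total loss $E=|D\setminus P|$ satisfies
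\[
E\le\tfrac14\Delta(D)+\tfrac14\Delta(D'^\top)+4\eta\le\tfrac12\big(\Delta^*(P)+E\big)+4\eta .
\]
Hence $E\le\Delta^*(P)+8\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coarse}}\label{app:coarse}

\begin{proof}
(a) We verify the hypothesis of Lemma~\ref{lem:up}. For a test $(f,\nu)$ define
\[
a(j)=2^j\,\nu\{2^j\le f<2^{j+1}\},\qquad0\le j<k .
\]
The desired inequality is homogeneous in $\nu$, so rescale $\nu$ to have $\sum_ja(j)=1$. Then $\ip f\nu\le2$.

For two tests, the sets $\{f\ge2^j\}$ and $\{f'\ge2^j\}$ are nested. If the first is contained in the second, then $\{2^j\le f<2^{j+1}\}$ contributes at least $a(j)$ to $\ip{f'}\nu$. The other case is symmetric. Therefore
\[
\ip{f'}\nu+\ip f{\nu'}\ge\sum_j\min\{a(j),a'(j)\}.
\]
Let $\lambda=\sqrt{k/d}$. We split the tests into at most $\binom{k+d}d$ classes such that, for two independent draws from any distribution on a class, the right side has expectation at least $1/(4\lambda)$. By \eqref{eq:minimax}, each class then has a convex combination $g$ with $\ip g\nu\ge1/(8\lambda)$ on all its tests. This gives the factor $16\lambda$.

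The first class contains the tests for which the entries $a(j)\le\lambda/k$ have total at least $1/2$. Let $b$ be $a$ with its other entries set to zero. Then $\min\{b(j),b'(j)\}\ge(k/\lambda)b(j)b'(j)$. By Cauchy--Schwarz, the expectation is at least $(k/\lambda)\sum_j(\E b(j))^2\ge1/(4\lambda)$.

For any other test, fewer than $k/\lambda=\lambda d$ entries carry more than half of the mass. So the $d$ largest entries carry at least $1/(2\lambda)$. Rounding these down to multiples of $1/(4\lambda d)$ leaves at least $1/(4\lambda)$. Hence $a\ge\zeta/(4\lambda d)$ for some vector $\zeta$ of nonnegative integers with sum $d$. Classify these tests by a choice of $\zeta$. Two tests with the same $\zeta$ satisfy $\sum_j\min\{a(j),a'(j)\}\ge1/(4\lambda)$. The number of classes is at most $1+\binom{k+d-1}d\le\binom{k+d}d$.

(b) We use a standard random coding argument. Let $q=\lceil12K\rceil$, $d=\lfloor\log_2L/(2q)\rfloor$ and $M=\lfloor e^{d/(2q)}\rfloor$. We show that $\kappa_N(L)\le K$ implies $N\ge M/(2K)$. This is trivial if $d=0$, so assume $d\ge1$.

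For a word $\sigma\in[q]^d$, put $a_i=(2i-1)q+\sigma_i$, and define on $[2qd]$
\[
f_\sigma(z)=\max\big(\{1\}\cup\{2^{a_i}:a_i\le z\}\big),\qquad\nu_\sigma=\sum_{i=1}^d2^{-a_i}e_{a_i}.
\]
Then $1\le f_\sigma\le L$ and $\ip{f_\sigma}{\nu_\sigma}=d$. For two words, $\ip{f_\sigma}{\nu_{\sigma'}}\le\sum_i\xi_i$, where $\xi_i=2^{\sigma_i-\sigma_i'}$ if $\sigma_i\le\sigma_i'$ and $\xi_i=2^{-q}$ otherwise.

If the words are independent and uniform, the $\xi_i\in[0,1]$ are independent with means at most $2/q+2^{-q}\le3/q$. The Chernoff bound gives $P(\sum_i\xi_i\ge6d/q)\le e^{-d/q}$. Since $M(M-1)e^{-d/q}<1$, there are $M$ words all of whose cross values are at most $6d/q$. Lemma~\ref{lem:low}(b), with $b_j=6d/q$ and $B=d$, now gives $1\le K(6/q+N/M)$. Thus $N\ge M/(2K)$.

Finally, $12\le q\le13K$ implies $M\ge\frac12e^{-1/24}L^{1/(470K^2)}$, and the claim follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:norms}}\label{app:norms}

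\begin{proof}
Normalize $\|e_1\|=1$. The nonnegative nonincreasing vectors in the dual unit ball form a compact convex set $\mathcal W$ containing $e_1$, and $\|x\|=\max_{w\in\mathcal W}\ip w{x^*}$. For $\|x\|_\infty=1$ we have $\ip w{x^*}=\ip{f_w}{\nu_x}$, where
\[
f_w(i)=w_1+\dots+w_i\in[0,L],\qquad\nu_x(i)=x_i^*-x_{i+1}^*,\qquad x^*_{n+1}=0 .
\]
As in Lemma~\ref{lem:up}, compactness reduces the upper bounds to finitely many $x$, each paired with a maximizing $w$.

Apply Theorem~\ref{thm:select} to the functions $f_w/L$ with $\varepsilon=L^{-2}$, and add $e_1$ to the selection. The largest selected value $y$ is then at least $1/L$, so $\psi(y)+\varepsilon\le2y$. This gives the factor $2$.

Next apply the proof of Theorem~\ref{thm:coarse}(a) to the functions $\max\{f_w,1\}$. Any convex combination of them is at most $2f_{(\bar w+e_1)/2}$ for some $\bar w\in\mathcal W$. This gives the factor $32\sqrt{k/d}$.

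For the lower bounds, take $\cF$ as in Lemma~\ref{lem:low}, a large integer $Q$, and $n=Q^m$. Let $\|\cdot\|$ be the maximum, over $f\in\cF$, of the ordered norms whose weights have partial sums
\[
i\mapsto1+\sum_{z=1}^m\big(f(z)-f(z-1)\big)\min\{1,i/Q^z\},\qquad i\in[n].
\]
This norm has $\rho\le L$, and the partial sum at $i=Q^z$ lies in $[f(z),f(z)+L/Q]$. On the vectors $x_\nu=\sum_z\nu(z)\chi_{[Q^z]}$, every ordered norm is linear in $\nu$, and $V(\nu)\le\|x_\nu\|\le(1+L/Q)V(\nu)$. So Lemma~\ref{lem:low} holds for this class of norms. Both lower bounds were derived from that lemma alone.
\end{proof}

\end{document}
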